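# One mistuned tip: optimal decay rates for systems of equally stiff flexible beams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best exponential decay rate attainable by boundary control is investigated for $n$ Euler–Bernoulli beams of equal length and stiffness with tip masses. The controller is a static feedback of the tip velocities and shear rates, with full matrix gains. If the tips are identical and uncoupled, the rate is bounded independently of $n$ and of the mass. If the matrix $G$ describing the tips is not a multiple of the identity, $\det G\ge n^{-n}$, and $n$ is large, the best rate has exact order $n$. In a large array, an arbitrarily small change of one tip mass thus raises the best rate from $O(1)$ to order $n$. The proofs use potential theory, model spaces and determinantal representations.

## 1. Introduction

Flexible structures often consist of many nominally equal elements. When each element has its own sensors and actuator, the measurements taken on one can drive all the others, so that the elements serve as compensators for one another. It is then natural to ask whether $n$ beams can be damped faster than a single beam, and by how much.

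Conrad and Morgül [7] stabilized one beam with a tip mass by feeding back the tip velocity and shear rate, and Guo [11] showed that the spectrum determines its decay rate. Cristofaro and Ferrante [8] extended this controller to $n$ beams and gave a matrix inequality sufficient for exponential stability. Later work includes chains of inhomogeneous beams [2], resolvent growth for one beam with a tip body [17], and stabilization by finite-dimensional controllers [16]. To our knowledge, the dependence of the best rate on $n$ has not been studied.

We determine this dependence for the system of [8] with equal stiffnesses. After normalization, the plant is described by one invertible matrix $G$. For uncoupled tips, $G$ is the diagonal matrix of inverse masses. We prove the following, with absolute constants $c,C,n_0>0$.

- The decay rate never exceeds $Cn$.
- If $G$ is scalar, meaning a multiple of the identity, the rate never exceeds $C$.
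- If $G$ is not scalar, $\det G\ge n^{-n}$ and $n\ge n_0$, the rate $cn$ is attained.

Some condition on the determinant is needed, since no gains stabilize a plant with $\det G<0$.

Mistuning is known to be useful elsewhere. In [3], for instance, mistuned gains slow the deterioration of the stability margin of long platoons. Trading the number of outputs against the order of a compensator goes back to [5]. Our realization step adapts Wang's linearization at a dependent compensator [13, 14] and the classical construction of determinantal curves from finite point sets [4, 9].

Section 2 reduces the problem to one about polynomials in two variables. Upper bounds are proved in Section 3 and the matching lower bound in Section 4. Section 5 gives an example, and Section 6 concludes.

## 2. Model and setup

Let $u(x,t)\in\mathbb R^n$ satisfy
$$
u_{tt}=-u_{xxxx}\quad (0<x<1),\qquad u(0,t)=u_x(0,t)=u_{xx}(1,t)=0,
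$$
$$
Mu_{tt}(1,t)=Fu_{xxx}(1,t)+w(t),\qquad w(t)=-K_0u_t(1,t)+B^{-1}u_{xxxt}(1,t),
$$
where $M\succ0$ and $F,B$ are invertible. With $G=M^{-1}F$, $K=M^{-1}K_0$ and $L=(BM)^{-1}$, the tip equation becomes
$$
\dot\eta=Gu_{xxx}(1,t)-Ku_t(1,t),\qquad \eta=u_t(1,t)-Lu_{xxx}(1,t).
$$
The gains $K,L$ are arbitrary real matrices with $\det L\ne0$. A common stiffness $\lambda\neq1$ is removed by rescaling time, which divides $G$ by $\lambda$ and all rates by $\sqrt\lambda$.

Put $\mathcal V=\{u\in H^2((0,1);\mathbb C^n):u(0)=u_x(0)=0\}$ and $\mathcal H=\mathcal V\times L^2\times\mathbb C^n$. The closed-loop operator is
$$
\mathcal A(u,v,\eta)=\big(v,\,-u_{xxxx},\,Gu_{xxx}(1)-Kv(1)\big).
$$
Its domain is given by $u\in H^4\cap\mathcal V$, $v\in\mathcal V$, $u_{xx}(1)=0$ and $\eta=v(1)-Lu_{xxx}(1)$. We study
$$
\sigma^*(G)=\sup\{\sigma:\ \|e^{t\mathcal A}\|\le\mu e^{-\sigma t}\ (t\ge0)\text{ for some }K,L,\mu\},
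$$
which depends only on the similarity class of $G$. Throughout, $c,C$ and the constants implicit in $O$ and $\asymp$ are absolute unless a subscript says otherwise.

**The single beam.** Write $s=i\kappa^2$. The scalar equation $s^2u+u''''=0$ with $u(0)=u'(0)=u''(1)=0$ has one solution up to a factor. It can be normalized so that
$$
u(1)=a(s):=\frac{\sin\kappa\cosh\kappa-\cos\kappa\sinh\kappa}{\kappa^3},\qquad -u'''(1)=b(s):=1+\cos\kappa\cosh\kappa .
$$
These are even entire functions of $s$, of order $1/2$ and finite type, without common zeros. Let $\phi=b/(sa)$. The formulas give
$$
|b|+|\kappa^3a|\asymp e^{|\Re\kappa|+|\Im\kappa|},\tag{1}
$$
$$
\frac{\phi(i\kappa^2)}{\kappa}=\tau_0(\kappa)+O(e^{-\Re\kappa}),\qquad \tau_0(\kappa)=\tfrac i2\big(1-\cot(\kappa-\tfrac\pi4)\big).\tag{2}
$$
Here (2) holds for large $\kappa$ with $|\arg\kappa|\le\pi/4$, at any fixed distance from the poles of $\tau_0$.

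Integration by parts gives $|a|^2\phi=s\|u\|^2+\|u''\|^2/s$. Hence the odd function $\phi$ has positive real part for $\Re s>0$. Its standard modal expansions are
$$
\phi(s)=\frac3s+\sum_{j\ge1}\frac{2r_js}{s^2+\omega_j^2},\qquad \frac1{\phi(s)}=\sum_{j\ge1}\frac{4s}{s^2+\nu_j^2},\tag{3}
$$
with $\sqrt{\omega_j}=\pi(j+\frac14)+O(e^{-j})$, $\sqrt{\nu_j}=\pi(j-\frac12)+O(e^{-j})$ and $r_j\asymp j^2$. By (2) and the maximum principle,
$$
\phi(s)=\frac{r_j}{s-i\omega_j}+O(j)\qquad\text{for }|s-i\omega_j|\le j.\tag{4}
$$

**The characteristic polynomial.** The eigenvalues of $\mathcal A$ are the zeros of the entire function
$$
\chi(s)=(sa(s))^n\,Q_{K,L}(s,\phi(s)),\qquad Q_{K,L}(s,z)=\det(K+sI+zG+szL).\tag{5}
$$
Let $\mathcal P_{d,n}$ denote the polynomials of degree at most $d$ in $s$ and at most $n$ in $z$. We call $Q\in\mathcal P_{d,n}$ *$\sigma$-stable* if
$$
\inf_{\Re s\ge-\sigma}\frac{|Q(s,\phi(s))|}{(1+|s|)^d(1+|\phi(s)|)^n}>0 .
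$$
This condition is open in $\mathcal P_{d,n}$. It is preserved by products, with the degrees adding, and by conjugation of the coefficients. Letting $s\to+\infty$ shows that it forces the coefficient of $s^dz^n$ to be nonzero. In particular, $\det L\neq0$ is automatic when $Q_{K,L}\in\mathcal P_{n,n}$ is $\sigma$-stable.

**Claim 1.** *The operator $\mathcal A$ generates a $C_0$-semigroup. If $Q_{K,L}$ is $\sigma$-stable with $\sigma\ge1$, then $\|e^{t\mathcal A}\|\le\mu e^{-\sigma t}$ for some $\mu$.*

*Proof.* Let $A_0$ be the skew-adjoint generator of the clamped–free beams. Put $C_0(u,v)=v(1)$ and $q=u_{xxx}(1)$. The frequencies $\pm\nu_j$ are separated and the modal coefficients of $C_0$ are bounded, so $C_0$ and $C_0^*$ are admissible by Ingham's inequality.

The transfer function from $-q$ to $v(1)$ is $I/\phi$. By (3), it tends to zero uniformly as $\Re s\to\infty$. The loop is closed by the finite-dimensional system $\dot\eta=Gq-Kv(1)$, $q=L^{-1}(v(1)-\eta)$. A well-posed system remains well posed under a feedback whose return difference has a bounded inverse on a right half-plane [15]. Thus $\mathcal A$ is a generator. Its domain embeds compactly in $\mathcal H$, so its spectrum is the zero set of $\chi$.

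The equation $(s-\mathcal A)(u,v,\eta)=(f,\vartheta)$ gives $(u,v)=(s-A_0)^{-1}(f-C_0^*q)$ and
$$
\Big[L+\frac Gs+\frac{I+K/s}{\phi}\Big]q=\Big(I+\frac Ks\Big)C_0(s-A_0)^{-1}f-\frac\vartheta s .
$$
Outside the unit discs centred at $0$ and $\pm i\nu_j$, the quantities $1/\phi$, $(s-A_0)^{-1}$, $C_0(s-A_0)^{-1}$ and $(s-A_0)^{-1}C_0^*$ are bounded. The bracket has determinant $Q_{K,L}(s,\phi)/(s\phi)^n$, whose modulus is bounded below on $\Re s\ge-\sigma$. So the resolvent is bounded on this half-plane outside the discs, and inside them by the maximum principle. The Gearhart–Prüss theorem completes the proof. $\diamond$

## 3. Limits of exponential stabilization

In the next two lemmas, $Q\in\mathcal P_{n,n}$ is real and $\chi=(sa)^nQ(s,\phi)$ has no zeros in $\Re s>-\sigma$, where $\sigma>0$. By Hadamard's theorem,
$$
\chi(s)=\chi(0)\prod_\lambda(1-s/\lambda).\tag{6}
$$
Hence $|\chi(x+i\omega)|$ is nondecreasing in $x\ge-\sigma$. We put $U=\frac1n\log|\chi|$.

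**Lemma 1.** *One has $\sigma\le Cn$.*

*Proof.* Let $H$ be a large constant. The constants $C$ below do not depend on it. We show that $\sigma\le120Hn$ when $n$ is large in terms of $H$. Applying this to a fixed power of $Q$ covers the remaining $n$.

Suppose that $\sigma>120Hn$. The polynomial $P(\kappa,\tau)=Q(i\kappa^2,\kappa\tau)$ has degree at most $3n$ in $\kappa$ and $n$ in $\tau$, and
$$
P(-\kappa,-\tau)=P(\kappa,\tau).\tag{7}
$$
Normalize $Q$ so that $\max|P|=1$ on $\{|\kappa|\le40n,\ |\tau|\le1\}$.

On the rectangle $10n\le\Re\kappa\le30n$, $|\Im\kappa|\le2H$, the function $V(\kappa)=U(i\kappa^2)-\Re\kappa+\log n$ is harmonic. With $\tau=\phi(i\kappa^2)/\kappa$, (1) gives
$$
V(\kappa)=|\Im\kappa|+\frac1n\log\frac{|P(\kappa,\tau)|}{(1+|\tau|)^n}+O(1)\le|\Im\kappa|+C.\tag{8}
$$

Let $\zeta$ range over a compact set of nonreal points with $0\le\Re\zeta\le\pi$ and $|\Im\zeta|\le H$. By (2) and Rouché's theorem, for $4n\le j\le7n$ there is a point $\kappa_j(\zeta)$ within $1/10$ of $\zeta+j\pi$ at which $\tau=\tau_0(\zeta)$. Lagrange interpolation at these $3n+1$ points has norm at most $(160n)^{3n}/(3n)!\le C^n$ on $|\kappa|\le40n$. So, whenever $|\tau_0(\zeta)|\le C$, (8) yields
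$$
\max_jV(\kappa_j(\zeta))\le|\Im\zeta|-H+C\quad\Longrightarrow\quad\max_{|\kappa|\le40n}|P(\kappa,\tau_0(\zeta))|\le(C'e^{-H})^n.\tag{9}
$$

First take $\Im\zeta=H$. For $\kappa=\kappa_j(\zeta)$, monotonicity of $|\chi|$ gives $V(\kappa)\le V\big(\sqrt{\Re(\kappa^2)}\big)\le C$, so (9) applies. The values $\tau_0(\zeta)$ form a circle surrounding $\tau_*=(i-1)/2$. By the maximum principle and (7),
$$
|P(\kappa,\pm\tau_*)|\le(Ce^{-H})^n\qquad(|\kappa|\le40n).
$$

Now $-\tau_*=\tau_0(\zeta_0)$ for $\zeta_0=\frac{3\pi}8-\frac i4\log2$. Thus $V(\kappa_j(\zeta_0))\le C-H$. Apply Harnack's inequality to $2H+C-V$ on discs of radius $H$ about these points. It gives $V\le C-H$ within distance $10$ of them.

Therefore (9) also applies when $\Im\zeta=1$, where $\tau_0(\zeta)$ describes a fixed circle. Bernstein's growth inequality in $\tau$ then gives $1\le(Ce^{-H})^n$, which is false for large $H$. $\diamond$

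For scalar $G$, the polynomial $Q_{K,L}$ has a symmetry that ties together the values of $\chi$ at distant frequencies.

**Lemma 2.** *If $Q=Q_{K,L}$ and $G=gI$ with $g>0$, then $\sigma\le C$.*

*Proof.* We may assume that $\sigma$ is large. By (3), $\psi(\omega)=-ig\phi(i\omega)$ maps each interval $I_j=(\omega_j,\omega_{j+1})$ homeomorphically onto $\mathbb R$. A composition of two inverse branches has a fixed point. This gives $\xi_j\in I_j$ and $\xi_j'\in I_{2j}$ with
$$
\psi(\xi_j)=\xi_j',\qquad \psi(\xi_j')=\xi_j .
$$
Since $Q$ depends only on $s+gz$ and $sz$, the function $Q(s,\phi(s))$ takes the same value at $i\xi_j$ and $i\xi_j'$. At both points, $|sa|\asymp e^\kappa/(\kappa+|\phi|)$ by (1), and $\kappa+|\phi|\asymp j+j^2/g$. Hence, uniformly in $g$ and $n$,
$$
U(i\xi_j')-U(i\xi_j)=\pi j+O(1).\tag{10}
$$

The derivative of the even function $U(i\xi)$ is bounded by $D(\xi)=\frac1n\sum_\lambda|i\xi-\lambda|^{-1}$. Let $\Omega(\omega)$ be the integral of $D$ over $|\xi-\omega|\le C(1+\sqrt{|\omega|})$. Choosing $j\geq1$ with $|\pi j-\sqrt{|\omega|}|\le\pi$ in (10), we get
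$$
\big|U(4i\omega)-U(i\omega)-\sqrt{|\omega|}\big|\le C+\Omega(\omega)+\Omega(4\omega).
$$
Integrate against $P_r(\omega)=r/(\pi(r^2+\omega^2))$, where $r\ge1$. Poisson's formula, applied to the factors of (6), and Fubini's theorem give
$$
|U(4r)-U(r)-\sqrt{2r}|\le C+C\int P_r(\xi)(1+\sqrt{|\xi|})D(\xi)\,d\xi .
$$
For $\Re\lambda\le-1$,
$$
\int P_r(\xi)\frac{1+\sqrt{|\xi|}}{|i\xi-\lambda|}\,d\xi\le\frac{C\sqrt r\log2r}{r+|\lambda|}.
$$
Indeed, put $\ell=r+|\lambda|$. The region $|i\xi-\lambda|\ge\ell/4$ contributes $O(\sqrt r/\ell)$, and the rest contributes $O(r\ell^{-3/2}\log2\ell)$.

Let $N(r)=\frac1n\#\{|\lambda|\le r\}$ and $\bar N=\sup_rN(r)/\sqrt r$. The latter is finite by Jensen's formula. Since $N(r)=0$ for $r<\sigma$, we have $\frac1n\sum(r+|\lambda|)^{-1}\le C\bar N/\sqrt{r+\sigma}$. Consequently
$$
|U(4r)-U(r)-\sqrt{2r}|\le C+C\bar N\sqrt{\frac r{r+\sigma}}\,\log2r .\tag{11}
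$$
On the other hand, (6) gives
$$
N(r)\log2\le U(4r)-U(r)\le\frac{3r}n\sum_\lambda\frac1{|\lambda|}\le\frac{C\bar Nr}{\sqrt\sigma}.\tag{12}
$$
Using (11) and the lower bound in (12) for $r\ge\sigma$, we obtain $\bar N\le C+C\bar N\sigma^{-1/2}\log2\sigma$. Hence $\bar N\le C$. Using (11) and the upper bound in (12) at $r=\sqrt\sigma$ then gives $\sigma^{1/4}\le C$. $\diamond$

**Theorem 1.** *For every $n\geq1$ and every real invertible $G$:*

1. *$\sigma^*(G)\le Cn$.*
2. *If $G$ is scalar, then $\sigma^*(G)\le C$.*
3. *If $\det G<0$, or if $G=gI$ with $g<0$, no gains give exponential stability.*

*Proof.* By Lemmas 1 and 2, it suffices to prove the third statement. Suppose that all zeros of $\chi$ have negative real part. Note that $\chi(0)=2^n\det G$, and that $\chi(s)/(sb)^n\to\det L$ as $s\to+\infty$.

If $\det G<0$, the absence of positive zeros forces $\det L<0$. So $\det(I+z_0L)=0$ for some $z_0>0$. By (3), $\phi(i\nu_j+\zeta)\to\zeta/2$ locally uniformly. Thus $s^{-n}Q_{K,L}(s,\phi)$, evaluated at $s=i\nu_j+\zeta$, tends to $\det(I+\zeta L/2)$. Hurwitz's theorem gives zeros near $i\nu_j+2z_0$, a contradiction.

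If $G=gI$ with $g<0$, there is $s_*>0$ with $s_*+g\phi(s_*)=0$. By parity and (5), $|\chi(s_*)|=|\chi(-s_*)|$. But $\chi$ is nonconstant, so (6) gives $|\chi(s_*)|>|\chi(-s_*)|$. $\diamond$

## 4. Fast exponential stabilization

We first construct stable polynomials and then realize them by gains. Write $[s^i]Q$ and $[z^j]Q$ for the coefficients of $s^iz^0$ and $s^0z^j$. On $\mathcal P_{d,n}$ put
$$
\varrho(Q)=[z^n]Q\,/\,[s^d]Q .
$$
This ratio is multiplicative, and $\varrho(Q_{K,L})=\det G$.

**Claim 2.** *For large $n$ and $n/20\le d\le n$, there is a real $cn$-stable $Q\in\mathcal P_{d,n}$ with $0<\varrho(Q)\le e^{-cn^{3/2}}$.*

The plan is to start from $(z+T)^n$, which damps high frequencies well, and to move its slow zeros. Two lemmas are needed. Let $k$ be a large integer, $R=\pi^2(k+\frac34)^2$ and $T=T_0k$, where $T_0$ is a large absolute constant.

**Lemma 3.** *In $|s|<R$, the function $\phi+T$ has exactly $2k+1$ zeros. They are a negative number $s_0$ with $|s_0|\asymp1/k$, points $i\zeta_1,\dots,i\zeta_k$, and the conjugates of these points, where*
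$$
\Im\zeta_j\asymp|\zeta_j-\omega_j|\asymp j^2/k,\qquad|\zeta_j-\omega_j|\le j .
$$
*Moreover, $|\phi+T|\ge T/2$ on $\{||s|-R|\le2\}\cup\{|s|\ge R,\ \Re s\ge-ck\}$.*

*Proof.* By (2), $|\phi|\le T/2$ on the annulus. So $\phi+T$ has as many zeros as poles in the disc, namely $2k+1$. By (4) and Rouché's theorem, one zero lies within $r_j/(2T)$ of $i\omega_j-r_j/T$. The pole at the origin gives $s_0$ in the same way.

For $\Re s\ge0$, the last assertion follows from $\Re\phi\geq0$. It remains to treat $s=-x+i\omega$ with $|s|\ge R$, $\omega>0$ and $0<x\le ck$. The nearest pole $i\omega_j$ has $j\ge k$. If $|s-i\omega_j|\le c'j$ with $c'$ small, then $|\phi|\ge2T$ by (4). Otherwise (3) and $|\omega_l-\omega_j|\asymp|l^2-j^2|$ give $-\Re\phi\le Cx$, which is at most $T/2$ for small $c$. $\diamond$

Let $p$ be the monic polynomial with these zeros. Simply translating them to the left would make it much larger on the imaginary axis. We compensate by also drawing them towards the real axis.

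**Lemma 4.** *There is a real monic polynomial $p_*$ of degree $2k+1$, with zeros in $\{|s|<R,\ \Re s\le-ck\}$, such that $\rho=p_*/p$ satisfies*
$$
|\rho|\asymp1\ \text{ on }|s|\ge R,\qquad|\rho|\le C\ \text{ on }i\mathbb R,\qquad0<\rho(0)\le Ce^{-\sqrt k}.
$$

*Proof.* Let $A$ be a large constant, and let $k$ be large in terms of $A$. Put $\gamma=(A-i)k$ and $\alpha(\zeta)=\zeta-\gamma(1-\zeta/R)$. Then
$$
\alpha(\zeta_j)=\omega_j-Ak+ik+O_A(\omega_j/k).\tag{13}
$$
Set $\zeta_j'=\alpha(\zeta_j)$ if $\omega_j\ge Ak$, and $\zeta_j'=ik$ otherwise. Define $p_*$ by replacing $s_0$ with $-k$, and each pair $i\zeta_j,\overline{i\zeta_j}$ with $i\zeta_j',\overline{i\zeta_j'}$. We have
$$
\Im\alpha(\zeta_j)\ge\Im\zeta_j+k(1-\Re\zeta_j/R)\ge ck,\qquad|\zeta_j'-\zeta_j|\le C_A(R-|\zeta_j|)/k .
$$
This locates the zeros. It also shows that each factor of $\rho$ is $1+O_A(1/k)$ on $|s|\ge R$.

Now let $0\le\omega\le R$ and $\ell=k/\sqrt{\omega+k}$, so that $\ell\geq c$. With $\rho_+(w)=\prod_j(w-\zeta_j')/(w-\zeta_j)$,
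$$
|\rho(i\omega)|=\Big|\frac{i\omega+k}{i\omega-s_0}\Big|\,|\rho_+(-\omega)|\,|\rho_+(\omega)| .
$$
The first factor is at most $e^{C\ell}$.

*The second factor.* By (13),
$$
\log|\rho_+(-\omega)|\le C_A+\sum_{\omega_j<Ak}\log\Big(1+\frac k{\omega+\omega_j}\Big)-\sum_{j\le k,\ \omega_j\ge Ak}\frac{(A-1)k}{\omega+\omega_j}.
$$
The first sum is at most $C\ell$. At least $c\sqrt{\omega+Ak}$ indices in the second sum have $\omega_j\le\omega+4Ak$. Hence
$$
\log|\rho_+(-\omega)|\le C_A+(C-c\sqrt A)\ell .\tag{14}
$$

*The third factor.* By (13), $|\omega-\zeta_j'|\le(1+C_A/k)|\omega-\alpha(\zeta_j)|$ for every $j$. So $|\rho_+(\omega)|\le C_A|\Pi(w)/\Pi(\omega)|$, where
$$
\Pi(w)=\prod_j(w-\zeta_j),\qquad w=\alpha^{-1}(\omega)=\omega+\frac{\gamma(R-\omega)}{R+\gamma}.
$$
Here $-k\le\Im w\le0$ and $0\le\Re w-\omega\le C_A(R-\omega)/k$. In particular, $|\Pi(w)|\le|\Pi(\Re w-ik)|$. We estimate the increase of $\log|\Pi|$ along the path $\omega\to\omega-ik\to\Re w-ik$.

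Let $\omega_m$ be the point nearest to $\omega$ among $\omega_1,\dots,\omega_k$, so that $m\asymp1+\sqrt\omega$. On the vertical segment, the modulus of the $m$th factor is multiplied by at most $1+Ck^2/m^2$. For $j\ne m$, the squared modulus is multiplied by at most $1+Ck^2/|\omega-\zeta_j|^2$, and $|\omega-\zeta_j|\ge c|j^2-m^2|$. The increase is therefore at most
$$
C\sum_{l\ge1}\log\Big(1+\frac{Ck^2}{l^2(l^2+m^2)}\Big)\le C\min(k/m,\sqrt k)\le C\ell .
$$
On the horizontal segment,
$$
\partial_x\log|\Pi(x-ik)|=\Re\int_0^R\frac{d\xi}{2\pi\sqrt\xi\,(x-ik-\xi)}+O(1/k).
$$
To see this, first replace $\zeta_j$ by $\omega_j$, at a cost of $Ck^{-1}\sum_{j\le k} j^2/(k^2+(x-\omega_j)^2)=O(1/k)$. Then integrate by parts. The counting function of the $\omega_j$ is $\sqrt\xi/\pi+O(1)$, while $(x-ik-\xi)^{-1}$ has supremum and total variation $O(1/k)$.

The same integral over $(0,\infty)$ equals $-1/(2\sqrt{ik-x})$, which has negative real part. Its tail over $(R,\infty)$ is $O((R-x)^{-1/2})$. So the derivative is at most $C/\sqrt{R-\omega}$, and the horizontal increase is at most $C_A$.

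Together with (14), this gives $\log|\rho(i\omega)|\le C_A+(C-c\sqrt A)\ell$. Fix $A$ so that the right-hand side is at most $C_A-\ell$. At $\omega=0$ we have $\ell=\sqrt k$. $\diamond$

*Proof of Claim 2.* Take $k=\lfloor\epsilon n\rfloor$ and $\delta=\epsilon^{1/10}$, with $\epsilon$ small. The constants $C$ will not depend on $\epsilon$, and powers of $n$ are absorbed into $C^n$. Put $\sigma=ck$, with $c$ less than half the constants in Lemmas 3 and 4. Define
$$
h=\rho^n,\qquad E=b+Tsa,\qquad\Theta=\frac{\phi-T}{\phi+T}=\frac{E(-s)}{E(s)} .
$$
The function $\Theta$ is inner in the right half-plane. Let $H^2$ now denote the Hardy space of that half-plane, and put $\mathcal K_m=H^2\ominus\Theta^mH^2$.

We use the following standard facts [6, 12]. First, $\mathcal K_n=\bigoplus_{j<n}\Theta^j\mathcal K_1$. Second, for $y\in\mathcal K_m$ the function $E^my$ is entire, and $y/\Theta^m$ belongs to the Hardy space of the left half-plane. Hence
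$$
|y(s)|\le\max(1,|\Theta(s)|)^m\,|\Re s|^{-1/2}\,\|y\|.\tag{15}
$$
On the set in Lemma 3 we have $|\Theta|\le5$. Averaging (15) over unit discs gives, for $y\in\mathcal K_n$,
$$
|y|\le C^n\|y\|\quad\text{on }\{R\le|s|\le R+1\}\cup\{|s|\ge R,\ \Re s\ge-\sigma\}.\tag{16}
$$

Let $\mathcal X=\{q/p^n:\deg q<\deg p^n\}$. This is a subspace of $\mathcal K_n$, because the Blaschke product $p(-s)/p(s)$ divides $\Theta$. By Lemma 4, $h-1\in\mathcal X$ and $\|h-1\|\le C^n$.

Let $\mathcal R$ be the span of $(s+k)^{-l}$, $1\le l\le d$. Its orthogonal complement consists of the functions vanishing to order $d$ at $s=k$. Let $\mathcal S_1$ be the projection of $\mathcal R$ onto $\mathcal K_1$, and put $\mathcal S=\bigoplus_{j<n}\Theta^j\mathcal S_1$. The projection of $f\in\mathcal R$ is $f-\Theta P_{H^2}(\bar\Theta f)$. Since $\Theta\mathcal R^\perp\subset\mathcal R^\perp$, it follows that
$$
\mathcal S\subset\mathcal R+\Theta\mathcal R+\dots+\Theta^n\mathcal R .\tag{17}
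$$

*Step 1: $\mathcal X$ is almost contained in $\mathcal S$.* Let $v=\sum_{j<n}\Theta^jv_j\in\mathcal K_n\ominus\mathcal S$. Each $v_j\in\mathcal K_1$ vanishes to order $d$ at $k$. Apply Cauchy's formula to the entire function $Ev_j/(s-k)^d$ on $|s|=d^2$. By (1) and (15),
$$
|Ev_j|\le CTe^{Cd}(4R/d^2)^d\|v\|\le(C\delta)^n\|v\|\qquad(|s|\le R).
$$
For $\Re s\ge0$ we have $|E|^2\ge|b|^2+T^2|sa|^2\ge c$. Thus $|v|\le(C\delta)^n\|v\|$ on the closed right half-disc of radius $R$.

For $x\in\mathcal X$, write
$$
\langle v,x\rangle=\frac1{2\pi i}\int_{i\mathbb R}v(s)\,\overline{x(-\bar s)}\,ds .
$$
Deform the two rays $|s|>R$ onto the right semicircle. Using (16) on the semicircle and Cauchy–Schwarz on the diameter gives $|\langle v,x\rangle|\le(C\delta)^n\|v\|\|x\|$. Hence
$$
\|x-P_{\mathcal S}x\|\le(C\delta)^n\|x\|\qquad(x\in\mathcal X).\tag{18}
$$

*Step 2: interpolation at the zeros of $p_*^n$.* For $v\in\mathcal K_n$, the function $p^nv$ is holomorphic on $|s|\le R+1$. Let $q$ be its Hermite remainder modulo $p_*^n$, and put $Jv=q/p^n$. Then $J$ is a projection onto $\mathcal X$. For $|s|\le R$, Cauchy's formula and (16) give
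$$
\Big|\frac{v-Jv}h(s)\Big|=\Big|\frac1{2\pi i}\oint_{|\zeta|=R+1}\frac{v(\zeta)\,d\zeta}{h(\zeta)(\zeta-s)}\Big|\le C^n\|v\|.\tag{19}
$$
By Lemma 4, $|Jv|\le|v|+C^n\|v\|$ on $[-iR,iR]$ and on $|s|=R$. Outside the disc, the maximum principle gives $|sJv(s)|\le C^n\|v\|$. Therefore $\|J\|\le C^n$. By (16), the bound $|(v-Jv)/h|\le C^n\|v\|$ now holds on all of $\Re s\ge-\sigma$.

*Step 3: conclusion.* By (18), $JP_{\mathcal S}$ differs from the identity of $\mathcal X$ by at most $(C\delta)^n$. For small $\epsilon$ there is thus a unique $x\in\mathcal X$ with $JP_{\mathcal S}x=h-1$, and $\|x\|\le C^n$.

Put $y=P_{\mathcal S}x$ and $v=y-x$. Then $1+y-h=v-Jv$ and $\|v\|\le(C\delta)^n$. Fixing $\epsilon$ small enough gives
$$
\Big|\frac{1+y}h-1\Big|\le\frac12\qquad(\Re s\ge-\sigma).\tag{20}
$$
By uniqueness, $y$ is real on the real axis. By (17), $(s+k)^dy=\sum_{j=0}^nq_j\Theta^j$ with real polynomials $q_j$ of degree less than $d$. Define
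$$
Q(s,z)=(s+k)^d(z+T)^n+\sum_{j=0}^nq_j(s)(z-T)^j(z+T)^{n-j}.
$$
By (20), $|Q(s,\phi)|\ge\frac12|s+k|^d|(\phi+T)\rho|^n$ on $\Re s\geq-\sigma$. By Lemmas 3 and 4, $|(\phi+T)\rho|/(1+|\phi|)$ has a positive infimum there. So $Q$ is $\sigma$-stable. Finally, $\Theta(0)=1$ gives
$$
\varrho(Q)=k^dT^{-n}(1+y(0))\in(0,2\rho(0)^n].\qquad\diamond
$$

We turn to the choice of gains. Two constructions are needed, according to the degree of the minimal polynomial of $G$.

**Lemma 5.** *Let $G$ be real and invertible, with minimal polynomial of degree at least $3$. Every real $Q\in\mathcal P_{n,n}$ with $\varrho(Q)=\det G$ is a multiple of $Q_{K,L}$ for some real $K,L$.*

*Proof.* Choose a row vector $\xi$ with $\xi,\xi G,\xi G^2$ independent. Take invertible $P,P'$ such that $\xi$ is the first row of $P$, and $\xi,\xi G$ are the first two rows of $P'^{-1}$. The first row of $P(sI+zG)P'$ is then $(s,z,0,\dots,0)$.

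Multiply the other entries of the first two columns by $\epsilon$, and call the result $sI_\epsilon+zG_\epsilon$. For $\epsilon\ne0$, this pencil is obtained from $sI+zG$ by constant invertible row and column operations. Moreover, $\det I_\epsilon=\epsilon\det(PP')$.

The matrices $I_0,G_0$ have rank $n-1$ and different kernels. Their ranges also differ, because $\ker\xi\cap\ker\xi G$ is not $G$-invariant. Take rank factorizations $I_0=W_0V_1$ and $G_0=W_1V_0$. For $\Gamma\in GL_{n-1}(\mathbb R)$ put
$$
V(s)=V_0+s\Gamma V_1,\qquad W(z)=W_0\Gamma^{-1}+zW_1 .
$$
Choose a basis with $e_1\in\ker V_1$ and $e_n\in\ker V_0$. The choice $\Gamma V_1e_{i+1}=V_0e_i$ makes $V$ bidiagonal with entries $1,s$. So for generic $\Gamma$, the entries of the vector $v(s)$ of signed maximal minors of $V$ span the polynomials of degree less than $n$. By transposition, the same holds for the vector $w(z)$ of signed maximal minors of $W$. Fix such a $\Gamma$.

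The map
$$
(\epsilon,K,L)\longmapsto\det(K+sI_\epsilon+zG_\epsilon+szL)
$$
takes values in the hyperplane $[z^n]Q=\det G\,[s^n]Q$. It vanishes at the point with $\epsilon=0$ where the matrix equals $W(z)V(s)$. There the derivative in $(K,L)$ is $w^T(\dot K+sz\dot L)v$, which produces all monomials except $s^n$ and $z^n$. The derivative in $\epsilon$ has a nonzero $s^n$ coefficient.

The map is therefore a submersion at that point, so its image contains a nonzero multiple of $Q$. Since $[s^n]Q\ne0$, the corresponding $\epsilon$ is nonzero. Undoing the row and column operations gives the gains. $\diamond$

The case of one mistuned tip is not covered by Lemma 5. It requires the next result.

**Lemma 6.** *Let $\mathbb K=\mathbb R$ or $\mathbb C$, let $n$ be large, and put $d=4\lfloor n/40\rfloor$. Let $G=gI_{d-1}\oplus G'$ be a matrix over $\mathbb K$ with $G'$ nonscalar and $|\det G|\ge n^{-2n}$. If $\mathbb K=\mathbb R$, assume also that $\det G>0$. Then $Q_{K,L}$ is $cn$-stable for some $K,L$ over $\mathbb K$.*

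*Proof.* Let $m=n-d+1$ be the size of $G'$. We use two classical results.

- **Uniform position** [1, Ch. III, §1]. Fix a linear system on an irreducible projective curve. In a general hyperplane section, all subsets of the same size impose the same number of conditions on this system.
- **Hilbert–Burch** [10, Ch. 3]. Suppose that $\binom d2$ points of $\mathbb P^2$ lie on no curve of degree $d-2$. Their ideal has a resolution
$$0\to\mathcal O(-d)^{d-1}\xrightarrow{\Phi}\mathcal O(1-d)^d\to\mathcal I\to0$$
over its field of definition. The last map is given by the signed maximal minors of $\Phi$.

*Step 1: a partly symmetric representation.* The map $\varpi(s,z)=[1:s+gz:sz]$ is a double cover $\mathbb P^1\times\mathbb P^1\to\mathbb P^2$, with involution $\iota(s,z)=(gz,s/g)$.

Take $Q_i\in\mathcal P_{d/2,n_i}$ from Claim 2, where $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Both are $\sigma$-stable with $\sigma=cn$. Let $Z_i$ be their zero curves. After small perturbations over $\mathbb K$, the curve $Z_1$ is smooth and irreducible, and $\iota Z_2$ is general in its very ample linear system. Then $Z=Z_1\cap\iota Z_2$ consists of $d^2/4+n_1n_2$ points, none fixed by $\iota$.

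The pullback of a plane curve of degree $d-2$ cannot contain $Z_1$, since $n_1>d$. It meets $Z_1$ in at most $(d-2)(d/2+n_1)<|Z|$ points. So $Z$ imposes $\binom d2$ conditions on these pullbacks. By uniform position, every subset $S\subset Z$ of that size does too. The size is even, so in the real case $S$ can be chosen invariant under conjugation.

Apply Hilbert–Burch to $\varpi(S)$ and pull back by the flat map $\varpi$. This resolves the ideal of $S\cup\iota S$, on which $Q=Q_1Q_2$ vanishes. Twist by $\mathcal O(d,n)$. Since $H^1(\mathcal O(0,n-d))=0$, we obtain
$$
Q=\det\begin{pmatrix}\Phi_1&\psi_1\\ \Phi_2&\psi_2\end{pmatrix}.\tag{21}
$$
Here $\Phi_1$ is square of size $d-1$, the entries of $\Phi$ are combinations of $1,s+gz,sz$, and the entries of the column $\psi$ lie in $\mathcal P_{1,m}$.

*Step 2: normalization.* As $[s^d]Q\neq0$, constant row operations make the coefficient of $s+gz$ equal to $I$ in $\Phi_1$ and to $0$ in $\Phi_2$.

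Adding $\Phi f(z)$ to $\psi$, with $\deg f<m$, leaves (21) unchanged. Use the coefficients of $1$ and $z^{m-1}$ in $f$ to arrange $[s]\psi_1=[z^m]\psi_1=0$. Write $\psi_2=\alpha(z)+s\beta(z)$ and $\alpha_0=[z^m]\alpha$. Then $\varrho(Q)=g^{d-1}\alpha_0/\beta(0)$.

Let $\tau$ be the principal root of $\tau^{m-1}=\det G/\varrho(Q)$. By Claim 2, $\Re\tau>\sigma$ for large $n$. Perturb the $sz$ coefficient of $\Phi_2$ and the $sz^m$ coefficient of $\psi_2$, and rescale $\psi$. We may then assume that the former coefficient is nonzero, that $\beta$ is monic of degree $m$, and that $\alpha_0\ne\tau$. These changes preserve $\varrho(Q)$ and stability.

The remaining coefficients of $f$ now let us replace $\beta$ by any monic polynomial of degree $m$ with the same $\beta(0)$ and $\beta'(0)$.

*Step 3: the nonscalar block.* Choose $x$ with $x,G'x$ independent. For a row $\xi$ with $\xi x=1$, put
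$$
Y=\tau I+(\alpha_0-\tau)x\xi,\qquad X=YG'^{-1}.
$$
Then $\det X=\beta(0)$. The number $\xi G'x$ is free, so we can also arrange $\operatorname{tr}X^{-1}=\beta'(0)/\beta(0)$. By Step 2, we may assume that $\beta=\det(z+X)$.

The affine space $\{X:XG'x=\alpha_0x\}$ contains a matrix for which $x$ is cyclic. One example is the weighted cyclic shift of a basis that starts with $x$ and ends with $G'x$. Such matrices are therefore dense in this space. Perturb $X$ to one of them, and update $Y=XG'$, $\beta=\det(z+X)$ and $Q$ accordingly. Then $Q$ remains $\sigma$-stable, and $e(s)=\det(s+Y)/(s+\alpha_0)$ has all its zeros in $\Re s<-\sigma$.

By cyclicity, the entries of $w=\operatorname{adj}(z+X)x$ span the polynomials in $z$ of degree less than $m$. So $\alpha-\alpha_0\beta=yw$ for a constant row $y$. Likewise $\psi_1=\Psi w$ for a matrix $\Psi$ whose entries are combinations of $1$ and $sz$. Define
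$$
\Delta'=X^{-1}\big[(s+Y)(z+X)+xy\big],\qquad\Delta=\begin{pmatrix}\Phi_1&\Psi\\X^{-1}x\,\Phi_2&\Delta'\end{pmatrix}.
$$
Then $\Delta$ has the form $K+sI+zG+szL$. Since $Yx=\alpha_0x$,
$$
\Delta'w=\psi_2X^{-1}x,\qquad\det\Delta'=e(s)\psi_2/\det X .
$$
A Schur complement gives
$$
\det\Delta=\det\Delta'\cdot\det(\Phi_1-\psi_1\Phi_2/\psi_2)=e(s)\,Q/\det X .
$$
As $\deg e=n-d$, this polynomial is $\sigma$-stable in $\mathcal P_{n,n}$. $\diamond$

**Theorem 2.** *There are absolute constants $c,C,n_0>0$ with the following property. For $n\ge n_0$ and every real nonscalar $G$ with $\det G\ge n^{-n}$,*
$$
cn\le\sigma^*(G)\le Cn .
$$

*Proof.* The upper bound is in Theorem 1. By Claim 1, it suffices to make $Q_{K,L}$ $cn$-stable.

Suppose first that the minimal polynomial of $G$ has degree at least $3$. Take $Q_1\in\mathcal P_{n-1,n}$ from Claim 2, and put $\tau=\det G/\varrho(Q_1)$. Then $\tau>cn$, so $(s+\tau)Q_1$ is $cn$-stable, and Lemma 5 realizes it.

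Otherwise the minimal polynomial is quadratic, and there are three cases.

- *Two distinct real roots.* The matrix $G$ is diagonalizable and has an eigenvalue of multiplicity at least $n/2$. Lemma 6 applies.
- *A double root $g$.* The closure of the similarity class of $G$ contains $gI+N$ with $N$ nilpotent of rank one. Lemma 6 applies to this matrix. Stability is open, so the same gains work for a nearby matrix similar to $G$.
- *Nonreal roots $g,\bar g$.* The matrix $G$ is similar to the real form of the complex matrix $\operatorname{diag}(g,\dots,g,\bar g)$ of size $n/2$. Lemma 6 gives complex gains with a stable polynomial $Q$. Their real forms give the stable polynomial $Q\bar Q$. $\diamond$

## 5. Example

Consider mechanically uncoupled beams with tip masses $M=\operatorname{diag}(m,\dots,m,m')$, where $n\ge\max(n_0,m,m')$.

**a)** If $F=I$ and $m'=m$, no gains give a rate above $C$, however large $n$ is.

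**b)** If $F=I$ and $m'\ne m$, some gains give the rate $cn$, however small $|m'-m|$ is. Cross-coupling is essential, since diagonal gains split the system into single beams, each limited to the rate $C$. When $cn>C$, the gains that achieve $cn$ cannot stay bounded as $m'\to m$. Otherwise Hurwitz's theorem would contradict Lemma 2, which does not require $L$ to be invertible.

**c)** If $F=-I$ and $n$ is even, the array cannot be exponentially stabilized by this controller when $m'=m$. For every $m'\ne m$, it admits the rate $cn$.

## 6. Conclusions

For equally stiff beams under velocity and shear-rate feedback, identical uncoupled tips impose a universal bound on the decay rate. For large $n$, every nonscalar tip matrix with $\det G\ge n^{-n}$ allows a rate proportional to $n$, and this order is optimal.

The results concern the asymptotic rate only. They give no upper bound on the gains or the overshoot $\mu$, and no quantitative robustness margin. The best rate under such constraints remains open, as do unequal stiffnesses and the range $0<\det G<n^{-n}$.
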